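# Overlapping Gaussian Latent Factor Models: Exact Sample Complexity and a Blessing of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Can measuring more variables make up for having few samples? Ver Steeg and Galstyan proposed that it can when every variable depends on a single latent factor. We determine the exact trade-off for sparse Gaussian models whose factors overlap. There are $p$ variables and $m\asymp p$ factors. Each variable has about $k$ parents, with $k\to\infty$ and $k=o(m)$, and the edge weights follow any symmetric law with a finite fourth moment. For $n\asymp k\log(m/k)$ samples, far fewer than the number of factors, we compute the limiting mutual information, the optimal covariance risk and the optimal error in the loadings. Up to a vanishing fraction, the learnable edges are exactly those whose magnitude exceeds an explicit cutoff, and this set grows with $p/m$. For weights of equal magnitude, recovery jumps from nothing to everything when $n$ reaches the entropy of the structure divided by the total correlation of the variables.

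## 1 Introduction

In many studies another variable costs much less than another sample. Standard guarantees for structure learning get worse as variables are added. Ver Steeg and Galstyan [24] argued that the opposite can happen in Gaussian latent factor models. Their evidence was a set of experiments and a Fano lower bound on the sample size that decreases with the dimension. They left open whether such a bound is attained. Their bound also requires each variable to have one parent, although later experiments suggested that the effect survives extra parents [25].

Overlap changes the problem substantially. With one parent per variable, structure learning is clustering. With many parents, the covariance and its inverse can both be dense. We then face a noisy matrix factorization problem whose rank is proportional to the dimension, also known as dictionary learning. Its exact limits have mostly been studied by non-rigorous methods [4, 6, 13, 22].

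We solve the sparse version of this problem and obtain three results.

1. **An exact learning curve.** A scalar minimization determines the mutual information, the best test log-likelihood, and which edges can be recovered. It holds at every fixed signal-to-noise ratio and for every growing, sublinear number of parents.
2. **A blessing of dimensionality.** With the numbers of samples and factors held fixed, the recoverable fraction of the structure is nondecreasing in $p/m$. The sample size at which recovery begins is strictly decreasing.
3. **A tight Fano bound.** For weights of equal magnitude, the ratio used as a lower bound in [24] is the exact threshold, including its constant.

The results are information-theoretic, and our estimator is not efficient. Recovery allows a vanishing fraction of wrong edges. Bounded $k$ is not covered.

## 2 The sample complexity of overlapping Gaussian latent factor models

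Logarithms are natural. We write $H$ for entropy, which is differential for continuous variables. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For covariance matrices, $D(P\|S)$ is the Kullback–Leibler divergence of $\mathcal N(0,P)$ from $\mathcal N(0,S)$.

**Definition (Sparse Gaussian latent factor model).** Let $\mu$ be a fixed symmetric law on $\mathbb R\setminus\{0\}$. For $w\sim\mu$, assume $\mathbb Ew^4<\infty$ and set $s=\mathbb Ew^2$. Each position $e=(i,j)\in[p]\times[m]$ is independently an *edge* with probability $k/m$. The loading $A_e$ is $w_e/\sqrt k$ on edges, with independent $w_e\sim\mu$, and zero elsewhere. Given $A$, we observe independent samples $X^{1:n}$ of
$$X=AZ+\xi,\qquad (Z,\xi)\sim\mathcal N(0,I_{m+p}).$$
The covariance is $\Sigma=I+AA^\top$ and the signal-to-noise ratio is $s$.

Put $N=pk$ and $\Lambda=\log(m/k)$. Throughout,
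$$k\to\infty,\qquad k/m\to0,\qquad p/m\to\alpha\in(0,\infty),\qquad \frac n{k\Lambda}\to\nu\in(0,\infty).\tag{1}$$
We study the mutual information $I_n=I(A;X^{1:n})$ and the covariance risk
$$\Delta_n=\min_{\hat\Sigma}\mathbb E\,D(\Sigma\|\hat\Sigma)=\tfrac12\mathbb E\big[\log\det\mathbb E[\Sigma|X^{1:n}]-\log\det\Sigma\big].$$
This is the smallest possible excess negative log-likelihood of a covariance estimator on test data. Loadings are compared up to a signed permutation matrix $\Pi$, since factors can be relabeled and negated.

**Strong and weak edges.** For $\tau\in[0,\infty]$, call an edge *strong* if $w_e^2>\tau$ and *weak* otherwise. Let $A_\tau$ keep only the strong loadings, and define
$$r(\tau)=\Pr(w^2>\tau),\qquad q(\tau)=\mathbb E[w^2;\,w^2>\tau],\qquad \Sigma_\tau=(1+s-q(\tau))I+A_\tau A_\tau^\top .$$
Thus $\Sigma_\tau$ replaces the weak edges by independent noise.

**Total correlation.** With $\varphi(x)=x-1-\log x$, define for $q\in[0,s]$
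$$G_q(g,h)=\tfrac12\big[qg(1-h)-\varphi((1+s)g)-\varphi(h)/\alpha\big],\qquad T(q)=\max_{g,h>0}G_q(g,h).$$
The function $G_q$ is strictly concave in $(\log g,\log h)$. Its unique maximizer lies in $(0,1]^2$ and solves
$$g=\frac1{1+s-q+qh},\qquad h=\frac1{1+\alpha qg}.\tag{2}$$
We have $T(0)=0$ and $T'(q)=g(1-h)/2$, so $T$ is strictly increasing.

The entries of $A_\tau$ are independent and centered with variance $q(\tau)/m$. They satisfy Lindeberg's condition because $k\to\infty$, so the spectrum of $A_\tau A_\tau^\top$ follows the Marchenko–Pastur law [2, Ch. 3]. Its logarithmic integral, computed by Verdú and Shamai [26], gives
$$p^{-1}\mathbb E\log\det\Sigma_\tau\to\log(1+s)-2T(q(\tau)).\tag{3}$$
So $T(q(\tau))$ is the total correlation per variable of $\mathcal N(0,\Sigma_\tau)$, and $T(s)$ is that of the full model.

**Theorem 2.1.** *In the regime of Eq. 1,*
$$\frac{I_n}{N\Lambda}\to J(\nu):=\min_{\tau\in[0,\infty]}\Big\{r(\tau)+\nu\big[T(s)-T(q(\tau))\big]\Big\}.\tag{4}$$
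*Suppose that $J$ is differentiable at $\nu$. Let $\tau$ be a minimizer and put $q^*=q(\tau)$. Then the following hold.*

*(a) The covariance risk satisfies $\Delta_n/p\to T(s)-T(q^*)$, and $\mathbb E\|\mathbb E[\Sigma|X^{1:n}]-\Sigma_\tau\|_1=o(p)$.*

*(b) The strong edges can be learned: some estimator satisfies $\mathbb E\min_\Pi\|\hat A\Pi-A_\tau\|_F^2=o(p)$.*

*(c) The weak edges cannot be learned: any set of positions computed from the samples, with expected size $O(N)$, contains $o(N)$ weak edges in expectation, even after the most favorable relabeling of the factors.*

*(d) The optimal loading error satisfies $\inf_{\hat A}\,p^{-1}\mathbb E\min_\Pi\|\hat A\Pi-A\|_F^2\to s-q^*$.*

The proof is in Sec. A.1. Since $J$ is concave, the differentiability assumption excludes at most countably many $\nu$. At all other points, every minimizer satisfies $T(s)-T(q(\tau))=J'(\nu)$. Hence $q^*$ and the set of strong edges are well defined.

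Eq. 4 is the cost of a two-part description. We pay $\Lambda$ nats once for each strong edge, and then pay on every sample for the correlation left unexplained. That this bounds $I_n$ from above is a standard argument [28]. The work lies in the matching lower bound.

## 3 Lower bounds via information-theoretic inequalities

The two results of this section use no sparsity. They hold for any prior on a parameter $A$ and any covariance $\Sigma=\Sigma(A)\succeq I$ with $\mathbb E\operatorname{tr}\Sigma^2\le\kappa p$. The first says that the information carried by one more sample is essentially the covariance risk.

**Theorem 3.1 (Information and risk).** *For all integers $n\ge0$ and $b\ge1$,*
$$\Delta_{n+b}-C_\kappa\,p\,b^{-1/4}\le I_{n+1}-I_n\le\Delta_n .$$

The proof is in Sec. A.2. By concavity of $I_n$, it suggests that $I_n$ is at least about $n\Delta_n$. The second result adds the entropy of anything that is nearly determined both by the parameter and by the data.

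**Theorem 3.2 (Common parts).** *Let $U$ take finitely many values and have any joint law with $(A,X^{1:n})$ such that $H(U|A)+H(U|X^{1:n})\le\delta np$, where $\delta\le1$. For all integers $b\ge1$,*
$$I_n\ge H(U)+n\Delta_{n+2b}-C_\kappa\,np\big[(1+n/b)\delta^{1/4}+b^{-1/4}\big].$$

The proof is in Sec. A.3. To use this bound, we need a common part that accounts for everything the data reveal about $\Sigma$.

## 4 Learning the latent factor model

We state the three remaining steps here and prove them in Appendix B.

**Parts of the structure.** Fix $\gamma\in(0,1]$. Obtain $w^\circ$ from $w$ by rounding its magnitude up to a fine grid and capping it at a large level $K$, so that $\mathbb E(w-w^\circ)^2\le\gamma^2$. This gives a matrix $A^\circ$ with the same edges as $A$ and a finite alphabet. Put $\Sigma^\circ=I+A^\circ A^{\circ\top}$.

A *part* is a random matrix $B$ obtained by setting some entries of $A^\circ$ to zero. The choice may depend on $A$, on the samples and on extra randomness. We identify $B$ with its edge set when convenient. With $R=A^\circ-B$, define
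$$\Sigma_B=I+BB^\top+\operatorname{diag}(RR^\top),\qquad \mathcal T(B)=\tfrac12\big[p\log(1+s)-\log\det\Sigma_B\big].$$

**Saturation.** We enlarge a part until no substantial set of further edges can be specified cheaply from the data. The remaining edges then act as independent noise.

**Lemma 4.1.** *Fix $\epsilon>0$ and let $B_0$ be a part with $H(B_0|X^{1:n})=o(N\Lambda)$. There is a part $B\supseteq B_0$ with $H(B|X^{1:n})\le(\epsilon+o(1))N\Lambda$ such that*
$$\mathbb E\operatorname{tr}M(\Sigma^\circ-\Sigma_B)=o(p)$$
*for every matrix function $M$ of the samples with $0\preceq M\preceq I$.*

**The best part.** A part might favor particular variables, factors or signs. None of these choices improves on keeping the strong edges. Define the excess cost
$$\operatorname{ex}(B)=\mathbb E|B|/N+\nu\big[T(s)-\mathbb E\mathcal T(B)/p\big]-J(\nu).$$

**Lemma 4.2.** *Every part satisfies $\operatorname{ex}(B)\ge-C\gamma-o(1)$, where $C$ depends only on $\mu,\alpha,\nu$. Suppose $J$ is differentiable at $\nu$. Then Eq. 4 has a minimizer $\tau>0$, and for every $\eta>0$ there is $\eta'>0$ with the following property. If $\gamma\le\eta'$ and $\limsup\operatorname{ex}(B)\le\eta'$, then $B$ differs from the set of strong edges in at most $(\eta+o(1))N$ edges in expectation.*

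**From covariance to structure.** A covariance matrix determines loadings only up to rotation. Sparsity removes this ambiguity in a stable way.

**Lemma 4.3.** *Fix $\tau>0$. Let $A$ and $A'$ each follow the prior, with an arbitrary coupling. If $\mathbb E\|A_\tau A_\tau^\top-A'_\tau A_\tau'^\top\|_1=o(p)$, then $\mathbb E\min_\Pi\|A'_\tau\Pi-A_\tau\|_F^2=o(p)$.*

Our estimator draws $A'$ from the posterior and returns $A'_\tau$.

## 5 Consequences

### 5.1 A blessing of dimensionality in structure recovery

With $m$, $k$ and $n$ fixed, adding variables increases $\alpha$ and leaves $\nu$ unchanged. Statements about $q^*$ below refer to the points where it is defined.

**Corollary 5.1.** *Let $\nu_c=\inf\{r(\tau)/T(q(\tau)):q(\tau)>0\}$.*

*(a) We have $0<\nu_c<\infty$. Below $\nu_c$, $q^*=0$. Above $\nu_c$, $q^*$ is bounded below by a positive constant independent of $\nu$.*

*(b) The recovered signal $q^*$ is nondecreasing in $\alpha$. The threshold $\nu_c$ is strictly decreasing in $\alpha$ and tends to infinity as $\alpha\to0$. As $\alpha\to\infty$, $T(q)$ increases to $\frac12\log\frac{1+s}{1+s-q}$.*

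*(c) If $w=\pm\sqrt s$, then $q^*$ jumps from $0$ to $s$ at*
$$n^*=\frac{k\log(m/k)}{T(s)}=(1+o(1))\frac{H(A)}{\Delta_0}.\tag{5}$$

The proof is in Sec. A.4. The last ratio in Eq. 5 is the one that appears in the Fano bound of [24]. Its denominator is asymptotic to the total correlation of $X$. For $w=\pm1$ the threshold takes the following values.

| Variables per factor, $p/m$ | 1/4 | 1 | 4 | 16 | $\to\infty$ |
|---|---|---|---|---|---|
| $n^*/(k\log(m/k))$ | 65.4 | 17.7 | 6.4 | 3.9 | 2.9 |

As $\alpha\to\infty$, Eq. 5 becomes $2k\log(m/k)/\log(1+s)$. This is the threshold for sparse regression with observed regressors [20]. So with enough variables, hiding the factors costs almost no extra samples. Recovery also remains possible with fewer variables than factors, at the price of a larger constant.

### 5.2 Covariance estimation

A common baseline treats the variables as independent. Here its risk is $pT(s)+o(p)$. By Thm. 2.1(a), the best possible improvement on it in test log-likelihood is $T(q^*)$ nats per variable. This improvement is zero below $\nu_c$, jumps at $\nu_c$, and is nondecreasing in $p/m$. The optimal estimate is asymptotically a sparse factor model itself, namely $\Sigma_\tau$.

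## 6 Related work

The Fano argument of [24] follows Wang, Wainwright and Ramchandran [27]. With one parent per variable, transposing the data gives a Gaussian mixture. For mixtures, Romanov, Bendory and Ordentlich [21] identified the role of channel capacity, and Even, Giraud and Verzelen [9] found the clustering threshold up to constants. Guarantees for overlapping factors have relied on pure variables [8], or on a sparsity below the square root of the signal dimension [1], which in our notation is $n$.

Exact thresholds under sublinear sparsity are known for a single unknown vector, in regression [20] and in spiked matrices and tensors [7, 17]. The closest result is that of Luneau, Barbier and Macris [15]. For finitely supported weights and a restricted range of sparsity, they obtain the $\alpha=\infty$ form of Eq. 4 when the design is observed. Lee, Pernice, Rajaraman and Zadik [14] describe learning curves for planted subgraphs through a variational problem over subgraphs.

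For rank proportional to the dimension, replica predictions were made in [13, 22]. Formally, Eq. 4 is their small-density limit. These predictions are understood to be incorrect in parts of the dense regime [4, 6]. Rigorous formulas are available for rotationally invariant signals [19]. We know of no earlier proof of an exact formula for sparse loadings in the regime of Eq. 1.

Several ideas in our proofs are borrowed. Thm. 3.1 is an analogue of the I-MMSE relation [12] and uses a rotation argument in the spirit of [11]. Thm. 3.2 applies an approximate form of Gács–Körner common information [10]. Its proof combines Talagrand's inequality [23] with Wasserstein continuity of entropy, following Polyanskiy and Wu [18]. Lemma 4.1 is related to pinning [16] and to fingerprints in the container method [3]. Lemma B.1 is a form of adaptive interpolation [5].

## 7 Conclusion

The blessing of dimensionality persists when factors overlap heavily, and its size is set by the total correlation per variable. Two questions remain. One is how closely polynomial-time methods can approach these limits. The other is whether Eq. 4 has an analogue for non-Gaussian factors, where the rotation argument behind Thm. 3.1 is unavailable.

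## A Proofs

Constants $C$ depend only on $\mu,\alpha,\nu$ and a fixed $\tau$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on fixed auxiliary parameters such as $\gamma,\epsilon,\delta,\eta$. We use five elementary facts.

**(F1)** $\log m=o(k\Lambda)$, as one sees by treating $k\le\sqrt m$ and $k>\sqrt m$ separately. Hence $m\log m=o(N\Lambda)$.

**(F2)** A random $p\times m$ matrix over an alphabet of fixed size, with $x\le N$ nonzero entries on average, has entropy at most $x\log(epm/x)+O(x)\le x\Lambda+O(N)$. Also $H(A^\circ)\ge N\Lambda$. So every part satisfies
$$H(B)\ge H(A^\circ)-H(A^\circ-B)\ge\Lambda\,\mathbb E|B|-O(N),\qquad H(B|A)\le N\log2 .$$

**(F3)** On matrices $\succeq I$, $\log\det$ is 1-Lipschitz in trace norm. Also $\|UU^\top-VV^\top\|_1\le\|U-V\|_F(\|U\|_F+\|V\|_F)$. In particular, $\mathbb E\|\Sigma-\Sigma^\circ\|_1\le C\gamma p$.

**(F4)** $\mathbb E\|AA^\top\|_F^2\le p(s^2+\mathbb Ew^4/k+s^2p/m)$, and the same bound holds for $A_\tau$. So Sec. 3 applies with bounded $\kappa$.

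**(F5)** The number $y$ of parents shared by two variables satisfies $\mathbb Ee^{\Lambda y}\le\exp(k^2e^\Lambda/m)=e^k$. The expected maximum over all pairs is therefore at most $(2\log p+k)/\Lambda=o(k)$. Likewise, the maximum number of children shared by two factors has expectation $o(k)$.

### A.1 Proof of Thm. 2.1

**Upper bound in Eq. 4.** Fix $\tau$ and let $U$ be the part of $A^\circ$ on the strong edges. Gaussians maximize entropy, so
$$I_n\le H(U)+I(A;X^{1:n}|U)\le H(U)+\tfrac n2\mathbb E\big[\log\det\mathbb E[\Sigma|U]-\log\det\Sigma\big].$$
Given $A_\tau$, the entries of $A-A_\tau$ are independent and centered, with variance at most $(s-q(\tau))/(m-k)$. Hence $\mathbb E[\Sigma|U]\preceq\mathbb E[\Sigma_\tau|U]+o(1)I$. By (F3), $\mathbb E\|\mathbb E[\Sigma_\tau|U]-\Sigma_\tau\|_1\le C\gamma p$. Now (F2) and Eq. 3 give
$$\limsup I_n/(N\Lambda)\le r(\tau)+\nu[T(s)-T(q(\tau))]+C\gamma .$$
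Let $\gamma\to0$ and minimize over $\tau$.

**Lower bound in Eq. 4.** The sequence $I_n$ is concave with increments in $[0,Cp]$ (Sec. A.2). So every subsequence has a further subsequence along which $I_{\lfloor\nu k\Lambda\rfloor}/(N\Lambda)$ converges, for all $\nu$, to a concave Lipschitz function $\tilde J(\nu)$. It suffices to prove $\tilde J\ge J$ at a point $\nu$ where $\tilde J$ is differentiable.

By concavity, $(I_{n+1}-I_n)/p\to\tilde J'(\nu)$ whenever $n\sim\nu k\Lambda$. Applying Thm. 3.1 at $n$ and at $n-b$, with $b=\lfloor\sqrt n\rfloor$, gives
$$\Delta_n/p\to\tilde J'(\nu).\tag{6}$$
Now take $b=\lceil\beta n\rceil$. Then $\liminf\Delta_{n+2b}/p$ is at least the right derivative of $\tilde J$ at $(1+2\beta)\nu$. We can therefore fix $\beta>0$ so that $\Delta_{n+2b}\ge\Delta_n-\gamma p$ eventually.

Take any $B_0$ allowed in Lemma 4.1, for example $B_0=0$, and let $B$ be the resulting part. By (F2), Thm. 3.2 applies to $U=B$ with $\delta=2\epsilon/\nu$. Choosing $\epsilon$ small in terms of $\beta$ and $\gamma$ gives
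$$\frac{I_n}{N\Lambda}\ge\frac{\mathbb E|B|}N+\nu\frac{\Delta_n}p-C\gamma-o(1).\tag{7}$$

Let $S=\mathbb E[\Sigma|X^{1:n}]$, so that $\mathbb E\operatorname{tr}S^{-1}\Sigma=p$. Lemma 4.1 with $M=S^{-1}$, together with (F3), gives $|\mathbb E\operatorname{tr}S^{-1}\Sigma_B-p|\le C\gamma p+o(p)$. Expanding $D(\Sigma_B\|S)$ and using Eq. 3 with $\tau=0$, we obtain
$$\Delta_n\ge pT(s)-\mathbb E\mathcal T(B)+\mathbb ED(\Sigma_B\|S)-C\gamma p-o(p).$$
Substitution in Eq. 7 yields
$$\frac{I_n}{N\Lambda}\ge J(\nu)+\operatorname{ex}(B)+\frac\nu p\,\mathbb ED(\Sigma_B\|S)-C\gamma-o(1).\tag{8}$$
Lemma 4.2 and $\gamma\to0$ give $\tilde J(\nu)\ge J(\nu)$. This proves Eq. 4.

**Identifying the part.** From now on, $J$ is differentiable at $\nu$ and $\tau>0$ is the minimizer from Lemma 4.2. Eq. 6 gives the first claim of (a). Eqs. 4 and 8, with the first claim of Lemma 4.2, show that $\operatorname{ex}(B)$ and $\mathbb ED(\Sigma_B\|S)/p$ are both at most $C\gamma+o(1)$. So for any $\eta>0$ and small enough $\gamma$, the part $B$ differs from the strong edges in at most $(\eta+o(1))N$ edges on average.

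**Proof of (c).** We may take the estimated set to be a deterministic function of the samples. Let $B_0$ be the restriction of $A^\circ$ to this set after the best relabeling. Then
$$H(B_0|X^{1:n})\le\log m!+O(N)=o(N\Lambda).$$
The resulting part $B$ contains $B_0$ and has at most $(\eta+o(1))N$ weak edges on average. Since $\eta$ is arbitrary, (c) follows.

**Proof of (a).** By Cauchy–Schwarz and the fourth moment assumption,
$$\mathbb E\|B-A_\tau\|_F^2\le C(\gamma^2+\sqrt\eta)p+o(p).$$
The squared row norms of $A-A_\tau$ converge to $s-q^*$ in $L^2$. By (F3), $\limsup\mathbb E\|\Sigma_B-\Sigma_\tau\|_1/p$ can therefore be made arbitrarily small. The map $P\mapsto D(P\|S)$ is 1-Lipschitz in trace norm on $P\succeq I$, so $\mathbb ED(\Sigma_\tau\|S)=o(p)$.

Fix $\rho\in(0,1)$. At most $C\rho^{-2}D(\Sigma_\tau\|S)$ eigenvalues of $S^{-1/2}\Sigma_\tau S^{-1/2}$ lie outside $[1-\rho,1+\rho]$. Thus $\Sigma_\tau-S=S^{1/2}ES^{1/2}+Y$, where $\|E\|\le\rho$ and the rank of $Y$ is at most that number. Since $\|Y\|_F\le\|\Sigma_\tau\|_F+2\|S\|_F$, (F4) gives
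$$\mathbb E\|\Sigma_\tau-S\|_1\le\rho\,\mathbb E\operatorname{tr}S+\big(\mathbb E\operatorname{rank}Y\cdot\mathbb E\|Y\|_F^2\big)^{1/2}\le C\rho p+o(p).$$
Letting $\rho\to0$ completes (a).

**Proof of (b).** Draw $A'$ from the posterior. Then $(A',X^{1:n})$ has the same law as $(A,X^{1:n})$. By (a) and the triangle inequality, $\mathbb E\|A_\tau A_\tau^\top-A'_\tau A_\tau'^\top\|_1=o(p)$. Apply Lemma 4.3.

**Proof of (d).** The upper bound follows from (b). For the lower bound we may assume that the error is at most $s$, so $\mathbb E\|\hat A\|_F^2\le4sp$. For fixed $\delta>0$, the set $\{e:|\hat A_e|>\delta/\sqrt k\}$ has expected size $O(N)$. After relabeling it contains $o(N)$ weak edges by (c), and their squared loadings have expected sum $o(p)$. Each other weak edge contributes at least $(|w_e|-\delta)_+^2/k$ to the squared error. Let $\delta\to0$. ∎

### A.2 Proof of Thm. 3.1

Write $f_t=I_{t+1}-I_t=H(X^{t+1}|X^{1:t})-H(X^1|A)$. By exchangeability, $f_t$ is nonincreasing. Gaussians maximize entropy, so $f_t\le\Delta_t\le\Delta_0\le\frac p4\log\kappa$.

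For the lower bound, fix an integer $L\ge1$. Let $\theta=LI_1-I_L$ be the total correlation among $X^1,\dots,X^L$. We first show that, for any prior,
$$I_1\ge\Delta_1-\theta-\sqrt{p\theta}-\frac{\mathbb E\operatorname{tr}\Sigma^2}{4L}.\tag{9}$$

For each $l$, draw $\Sigma^l$ from the posterior of $\Sigma$ given $X^l$ alone, using independent randomness. Each pair $(\Sigma^l,X^l)$ has the law of $(\Sigma,X^1)$. The joint law of the pairs has divergence $\theta$ from the product of their laws. Under that product, the $X^l$ are independent $\mathcal N(0,\Sigma^l)$ given $\Sigma^{1:L}$.

Set $Y=L^{-1/2}\sum_lX^l$ and $\bar\Sigma=L^{-1}\sum_l\Sigma^l$. By the chain rule and data processing, the law of $Y$ given $\Sigma^{1:L}$ has expected divergence at most $\theta$ from $\mathcal N(0,\bar\Sigma)$. For $\lambda>0$, the variational formula for divergence gives
$$-\lambda\,\mathbb E[Y^\top\bar\Sigma^{-1}Y]\le\theta-\tfrac p2\log(1+2\lambda)\le\theta-p\lambda+p\lambda^2 .$$
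Hence $\mathbb E[Y^\top\bar\Sigma^{-1}Y]\ge p-2\sqrt{p\theta}$. Given the true $\Sigma$, the vector $Y$ is exactly $\mathcal N(0,\Sigma)$. It therefore has the law of $X^1$, and
$$H(X^1)=H(Y)\ge H(Y|\Sigma^{1:L})\ge\tfrac12\mathbb E\log\det(2\pi e\bar\Sigma)-\sqrt{p\theta}-\theta .$$

Given $\Sigma$, the $\Sigma^l$ are i.i.d. On matrices $\succeq I$, the second derivative of $\log\det$ in direction $E$ is at least $-\|E\|_F^2$. So
$$\mathbb E\log\det\bar\Sigma\ge\mathbb E\log\det\mathbb E[\Sigma^1|\Sigma]-\frac{\mathbb E\|\Sigma\|_F^2}{2L}.$$
The pair $(\Sigma,\Sigma^1)$ is exchangeable, and $\Sigma\to X^1\to\Sigma^1$ is a Markov chain. By Jensen's inequality,
$$\mathbb E\log\det\mathbb E[\Sigma^1|\Sigma]=\mathbb E\log\det\mathbb E[\Sigma|\Sigma^1]\ge\mathbb E\log\det\mathbb E[\Sigma|X^1].$$
These bounds prove Eq. 9.

Apply Eq. 9 to the posterior given $X^{1:t}$ and average. By concavity of the square root,
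$$f_t\ge\Delta_{t+1}-\theta_t-\sqrt{p\theta_t}-\frac{\kappa p}{4L},\qquad\theta_t=\sum_{l=0}^{L-1}(f_t-f_{t+l}).$$
Telescoping shows that some $t\in\{n,\dots,n+b-1\}$ has $\theta_t\le L^2f_0/b$. Take $L=\lceil b^{1/4}\rceil$ and use $f_n\ge f_t$ and $\Delta_{t+1}\ge\Delta_{n+b}$. ∎

### A.3 Proof of Thm. 3.2

Write $\mathbf X$ for the $p\times n$ data matrix. Let $\tilde X^1,\tilde X^2,\dots$ be fresh samples, independent of $(U,\mathbf X)$ given $A$, and put $\tilde{\mathbf X}=\tilde X^{1:n}$. We first show that the fresh samples also nearly determine $U$.

Given $A$, the matrix $\Xi=\Sigma^{-1/2}\mathbf X$ is standard Gaussian. Talagrand's inequality [23] states that a law with divergence $d$ from the standard Gaussian can be coupled to it with mean squared distance at most $2d$. Applying it conditionally on $(A,U)$ gives a standard Gaussian $\Xi'$, independent of $(A,U)$, with
$$\mathbb E\|\Xi-\Xi'\|_F^2\le2I(U;\mathbf X|A)\le2\delta np .$$
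Put $\mathbf X'=\Sigma^{1/2}\Xi'$. Then $(U,\mathbf X')$ has the law of $(U,\tilde{\mathbf X})$, and
$$\mathbb E\|\mathbf X-\mathbf X'\|_F^2\le\big(\mathbb E\|\Xi-\Xi'\|_F^2\cdot\mathbb E\|\Sigma(\Xi-\Xi')\|_F^2\big)^{1/2}\le\sqrt{8\kappa\delta}\;np .$$

Let $\psi_u$ be the density of $\tilde{\mathbf X}$ given $U=u$. It is a mixture of centered Gaussians with covariance $\succeq I$, so $\|\nabla\log\psi_u(x)\|_F\le\|x\|_F$. Integrating along a segment gives
$$|\mathbb E\log\psi_U(\mathbf X)-\mathbb E\log\psi_U(\mathbf X')|\le C_\kappa\delta^{1/4}np .$$
By convexity of divergence, the law of $\mathbf X$ given $U$ has expected divergence at most $I(U;\mathbf X|A)$ from $\psi_U$. Hence $H(\mathbf X|U)\ge H(\tilde{\mathbf X}|U)-C_\kappa\delta^{1/4}np$. Since $H(\mathbf X)=H(\tilde{\mathbf X})$ and $H(U|\mathbf X)\le\delta np$, we conclude that
$$H(U|\tilde{\mathbf X})\le C_\kappa\delta^{1/4}np .\tag{10}$$

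Next, $I_n=I(A,U;\tilde{\mathbf X})=H(U)-H(U|\tilde{\mathbf X})+I(A;\tilde{\mathbf X}|U)$. Given $U$, successive fresh samples carry nonincreasing information about $A$. Therefore
$$I(A;\tilde{\mathbf X}|U)\ge\frac nb\,I(A;\tilde X^{n+1:n+b}|\tilde{\mathbf X},U)\ge\frac nb\big[I_{n+b}-I_n-H(U|\tilde{\mathbf X})\big].$$
Finally, $(I_{n+b}-I_n)/b\ge f_{n+b}\ge\Delta_{n+2b}-C_\kappa pb^{-1/4}$ by Thm. 3.1. Combining these bounds with Eq. 10 proves the theorem. ∎

### A.4 Proof of Cor. 5.1

By Eq. 2, $T'(q)=\alpha qg^2h/2\le\alpha q/2$, so $T(q)\le\alpha q^2/4$. Cauchy–Schwarz then gives
$$\frac{r(\tau)}{T(q(\tau))}\ge\frac4{\alpha\,\mathbb E[w^4;\,w^2>\tau]}.\tag{11}$$
Thus $4/(\alpha\mathbb Ew^4)\le\nu_c\le1/T(s)$. By Eq. 4, $q^*=0$ below $\nu_c$ and $q^*>0$ above it. By Eq. 11, every $\tau$ whose ratio is at most $2\nu_c$ has $q(\tau)\ge q_c$, for some fixed $q_c>0$. This applies to the minimizers for $\nu\in(\nu_c,2\nu_c)$. Concavity of $J$ makes $q^*$ nondecreasing in $\nu$, which proves (a).

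For (b), fix $q>0$ and put $y=1-h$. Eq. 2 becomes
$$\alpha=\frac{y(1+s-qy)}{q(1-y)},\qquad T'(q)=\frac y{2(1+s-qy)}.$$
Both expressions are strictly increasing in $y\in(0,1)$. So $T'(q)$ increases strictly with $\alpha$, to the limit $1/(2(1+s-q))$. Integration gives the limit of $T$.

Suppose that $\alpha<\alpha'$ had optimal values $q>q'$, respectively. Adding the two optimality inequalities would give $T_\alpha(q)-T_\alpha(q')\ge T_{\alpha'}(q)-T_{\alpha'}(q')$, a contradiction. Also, $T_{\alpha'}/T_\alpha$ has minimum greater than one on $[q_c,s]$, so $\nu_c$ decreases strictly.

For (c), Eq. 4 reads $J(\nu)=\min\{1,\nu T(s)\}$. Moreover $H(A)\sim N\Lambda$ by (F2), and $\Delta_0\sim pT(s)$ by Eq. 3. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma 4.1

Among all parts containing $B_0$, choose $B$ within $1/N$ of the supremum of
$$\frac{\mathbb E|B|}N-\frac{H(B|X^{1:n})}{\epsilon N\Lambda}.$$
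Comparison with $B_0$ gives $H(B|X^{1:n})\le(\epsilon+o(1))N\Lambda$. Comparison with any part $B'\supseteq B$ gives
$$\mathbb E|B'\setminus B|\le\frac{H(B'|B,X^{1:n})}{\epsilon\Lambda}+1 .\tag{12}$$

Let $R=A^\circ-B$. Suppose that $H(V)\le\eta N\Lambda+O(N)$, and that $Y$ is a matrix determined by $(X^{1:n},B,V)$ with $\mathbb E\|Y\|_F^2=O(p)$. For fixed $\delta>0$, the set $\mathcal C=\{e:|Y_e|>\delta/\sqrt k\}$ has expected size $O(N)$. Adding the edges of $R$ in $\mathcal C$ to $B$ costs entropy at most $H(V)+O(N)$. By Eq. 12, there are at most $(\eta/\epsilon+o(1))N$ such edges on average. Splitting the inner product according to $\mathcal C$ gives
$$\mathbb E|\langle R,Y\rangle|\le K\delta p+K\sqrt{(\eta/\epsilon+o(1))p}\,\Big(\mathbb E\sum_{e\in R}Y_e^2\Big)^{1/2}.\tag{13}$$

Let $M_0=M-\operatorname{diag}M$, so that $\|M_0\|\le1$. We have
$$\operatorname{tr}M(\Sigma^\circ-\Sigma_B)=2\langle R,MB\rangle+\langle R,M_0R\rangle .$$
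For the first term, use Eq. 13 with $Y=MB$, constant $V$ and $\eta=0$. Its expectation is $o(p)$, since $\delta$ is arbitrary.

For the second term, let $V$ keep each edge of $R$ independently with probability $\eta>0$. By (F2), $H(V)\le\eta N\Lambda+O(N)$. Put $Y=M_0V/\eta$. Then $\mathbb E\|Y\|_F^2=O(p)$, and the mean of $Y$ over the subsampling is $M_0R$. So $\mathbb E\langle R,Y\rangle=\mathbb E\langle R,M_0R\rangle$.

Let $y_{ii'}$ be the number of parents shared by $i$ and $i'$. Adding the subsampling variances over the edges of $R$ gives
$$\mathbb E\sum_{e\in R}Y_e^2\le\mathbb E\|M_0R\|_F^2+\frac{K^2}{\eta k}\,\mathbb E\sum_{i\ne i'}M_{ii'}^2\,y_{ii'}\le Cp+o(p),$$
by (F5) and $\|M\|_F^2\le p$. The constant $C$ does not depend on $\eta$. Eq. 13 now bounds $|\mathbb E\langle R,M_0R\rangle|$ by $CKp(\delta+\sqrt{\eta/\epsilon})+o(p)$. Let $\delta,\eta\to0$. ∎

### B.2 A determinant bound for arbitrary parts

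A part need not have independent entries, so the Marchenko–Pastur law does not apply to it. We use the following substitute. Let $a_i$ and $b_i$ be the rows of $A^\circ$ and $B$, and put $d_i=1+|a_i|^2-|b_i|^2\ge1$.

**Lemma B.1.** *For every part $B$ there are random $g_i\in(0,1]$ such that, with $h_j=(1+\sum_ig_iB_{ij}^2)^{-1}$,*
$$\mathbb E\log\det\Sigma_B\ge\mathbb E\Big[\sum_i(d_ig_i-1-\log g_i)+\sum_j\varphi(h_j)+\sum_{i,j}B_{ij}^2g_ih_j\Big]-o(p).$$

*Proof.* We replace the rows by diagonal terms one at a time. For $i=p,\dots,1$, define recursively
$$\Gamma_i=\sum_{l>i}g_l\operatorname{diag}(b_lb_l^\top),\qquad Q_i=I_m+\sum_{l<i}\frac{b_lb_l^\top}{d_l}+\Gamma_i,$$
$$x_i=\sum_jB_{ij}^2(Q_i^{-1})_{jj},\qquad g_i=\frac1{d_i+x_i}.$$
Define $\Gamma_0$ in the same way, and let $P_i=I_m+\sum_{l\le i}b_lb_l^\top/d_l+\Gamma_i$. Then $P_i=Q_i+b_ib_i^\top/d_i$ and $P_{i-1}=Q_i+g_i\operatorname{diag}(b_ib_i^\top)$.

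Put $z_i=|b_i^\top Q_i^{-1}b_i-x_i|$. The rank-one determinant formula and concavity of $\log\det$ give
$$\log d_i+\log\det P_i-\log\det P_{i-1}\ge\log(d_i+b_i^\top Q_i^{-1}b_i)-g_ix_i\ge d_ig_i-1-\log g_i-z_i .$$
Sum over $i$ and use
$$\det\Sigma_B=\det P_p\prod_id_i,\qquad\log\det P_0=\sum_j\Big[\varphi(h_j)+h_j\sum_ig_iB_{ij}^2\Big].$$
It remains to prove that $\mathbb E\sum_iz_i=o(p)$. Fix $\delta>0$.

*A fixed test matrix.* Let $M$ be symmetric with $\|M\|\le1$. Call a row $a$ *bad for $M$* if it has at most $2k$ nonzero entries and some restriction $b$ of $a$ satisfies $|\sum_{j\ne j'}M_{jj'}b_jb_{j'}|>\delta$. We claim that a row drawn from the prior is bad with probability at most $e^{-ck\Lambda}$, for some $c=c(\delta,K)>0$.

Averaging over splits of $b$ shows that a bad row has disjoint restrictions $b',b''$ with $|b''^\top Mb'|>\delta/4$. Condition on the number of nonzero entries and list them in random order. There are at most $2^{2k}$ choices for the list indices that form $b'$. Fix one and condition on those entries.

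Now $|Mb'|^2\le2K^2$, so only $O(k)$ coordinates of $Mb'$ exceed $\delta/(16K\sqrt k)$ in magnitude. The other coordinates contribute at most $\delta/8$ to $b''^\top Mb'$. By Cauchy–Schwarz, at least $c'k$ of the remaining entries must land on the large coordinates, where $c'=\delta^2/(128K^4)$. Their positions are uniform, so the total probability is at most $2^{4k}(O(k/m))^{c'k}$. This proves the claim because $\Lambda\to\infty$.

*Dependence of $Q_i$ on row $i$.* Round the diagonal entries of $\Gamma_i$ down to multiples of $\delta$, and call the resulting version of $Q_i$ by $\tilde Q_i$. Then $\|\tilde Q_i^{-1}-Q_i^{-1}\|\le\delta$. Let $W$ record two things:

- For every row, one bit for each nonzero entry, in left-to-right order, saying whether it belongs to $B$. This has entropy $O(N)$.
- For every column, the indices $i$ at which the monotone sequence $(\Gamma_i)_{jj}$ crosses each multiple of $\delta$. This has entropy $O(m\log p)$, since $\mathbb E\operatorname{tr}\Gamma_0\le Cp$.

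By (F1), $H(W)=o(N\Lambda)$. The matrix $\tilde Q_i$ is a function of $(a_{1:i-1},W)$, and the rows are independent. Therefore
$$\sum_iI(a_i;\tilde Q_i)\le\sum_iI(a_i;W|a_{1:i-1})\le H(W).$$
Data processing, applied to the event that $a_i$ is bad for $\tilde Q_i^{-1}$, bounds its probability by $(I(a_i;\tilde Q_i)+\log2)/(ck\Lambda)$. So the expected number of bad rows is $o(p)$. The same is true of rows with more than $2k$ nonzero entries.

Since $z_i\le|a_i|^2$ and $\mathbb E|a_i|^4=O(1)$, these exceptional rows contribute $o(p)$. All other rows satisfy $z_i\le\delta+2\delta|a_i|^2$. Let $\delta\to0$. ∎

### B.3 Proof of Lemma 4.2

**The scalar problem.** On $(0,1]^2$ define
$$\Psi(g,h)=\mathbb E\big(\tfrac\nu2w^2g(1-h)-1\big)_++\nu G_0(g,h).$$
This function is continuous and tends to $-\infty$ as $g$ or $h$ tends to zero. It therefore attains its maximum $\Psi^*$.

For any set of weights with probability $r$ and contribution $q$ to $\mathbb Ew^2$, we have $\Psi\ge\nu G_q-r$. At a given $(g,h)$, equality holds for both $\{w^2>\tau\}$ and $\{w^2\ge\tau\}$, where
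$$\tau=\frac2{\nu g(1-h)}\in(0,\infty].\tag{14}$$
Hence $\Psi^*=\nu T(s)-J(\nu)$. Every maximizer $(g,h)$ of $\Psi$ gives a minimizer $\tau$ in Eq. 4, and also maximizes $G_{q(\tau)}$.

If $J$ is differentiable at $\nu$, then $q(\tau)=q^*$, so $\Psi$ has a unique maximizer $(g^*,h^*)$. Moreover, $\Pr(w^2=\tau)=0$ for the corresponding $\tau$. Otherwise $(g^*,h^*)$ would maximize $G_q$ for two different values of $q$, contrary to Eq. 2.

**Reduction to the scalar problem.** Take $g_i,h_j$ from Lemma B.1. For each edge $e=(i,j)$ set $t_e=\frac\nu2w_e^2g_i(1-h_j)$. In that lemma, replace $|a_i|^2$ by $s$, and replace $B_e^2$ by $w_e^2/k$ for $e\in B$. The expected cost is at most $C\gamma p+o(p)$. Since $\varphi(h_j)\le\sum_iB_{ij}^2$ has bounded mean, we may also replace $p/m$ by $\alpha$. This gives
$$\frac{\nu\,\mathbb E\mathcal T(B)}p-\frac{\mathbb E|B|}N\le\mathbb E\Big[\frac1N\sum_{e\in B}(t_e-1)+\frac\nu{pm}\sum_{i,j}G_0(g_i,h_j)\Big]+C\gamma+o(1).$$

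Let $\mathcal M$ be the symmetric difference between $B$ and the set of edges with $t_e>1$. Then
$$\sum_{e\in B}(t_e-1)=\sum_{\text{edges }e}(t_e-1)_+-\sum_{e\in\mathcal M}|t_e-1| .$$
We also have the uniform law of large numbers
$$\mathbb E\sup_{g\in[0,1]^p,\,h\in[0,1]^m}\Big|\frac1N\sum_{\text{edges }e}(t_e-1)_+-\frac1{pm}\sum_{i,j}\mathbb E_w\big(\tfrac\nu2w^2g_i(1-h_j)-1\big)_+\Big|\to0 .$$
Indeed, capping $w^2$ and rounding $g,h$ to a fixed grid changes this expectation by an arbitrarily small amount. At each of the $e^{O(p)}$ grid points, Bernstein's inequality bounds the probability of a fixed deviation by $e^{-\Omega(N)}$, and $p=o(N)$.

Combining the last three displays gives
$$\operatorname{ex}(B)\ge\mathbb E\Big[\frac1{pm}\sum_{i,j}\big(\Psi^*-\Psi(g_i,h_j)\big)+\frac1N\sum_{e\in\mathcal M}|t_e-1|\Big]-C\gamma-o(1).\tag{15}$$
Both sums are nonnegative, which proves the first claim.

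**Stability.** Under the further assumptions, each of the two normalized sums in Eq. 15 has mean at most $C\eta'+o(1)$. Fix $\rho>0$. There is $c_\rho>0$ such that $\Psi\le\Psi^*-c_\rho$ whenever $|g-g^*|>\rho$ or $|h-h^*|>\rho$. So the expected fraction of rows or columns with such a deviation is at most $C\eta'/c_\rho+o(1)$. By Cauchy–Schwarz, they meet at most $(C\sqrt{\eta'/c_\rho}+o(1))N$ edges on average.

Every other edge satisfies $|t_e-w_e^2/\tau|\le\nu\rho w_e^2$. If such an edge lies in the symmetric difference of $B$ and the strong edges, then one of the following holds:

- It lies in $\mathcal M$ and $|t_e-1|>\rho$. There are at most $(C\eta'/\rho+o(1))N$ such edges on average.
- It satisfies $|w_e^2/\tau-1|\le\rho(1+\nu w_e^2)$. As $\rho\to0$, the probability of this condition tends to $\Pr(w^2=\tau)=0$.

Choose $\rho$ small, and then $\eta'$ small. ∎

### B.4 Proof of Lemma 4.3

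Write $q=q(\tau)$ and $r=r(\tau)$. We may assume $q>0$. Let $V$ and $V'$ be the quantized versions of $A_\tau$ and $A'_\tau$. Take $K^2\ge\tau$, and take $\gamma$ small enough that $q^\circ=\mathbb E[(w^\circ)^2;\,w^2>\tau]$ lies in $[q/2,2q]$.

For a vector $u$ and a column $v_j$ of $V$, define
$$n_j=|\operatorname{supp}u\cap\operatorname{supp}v_j|,\qquad\zeta_j=\langle u,v_j\rangle^2-\sum_iu_i^2V_{ij}^2 .$$

**Small intersections contribute little.** We claim that for some $\delta>0$, with probability $1-o(1)$,
$$\sum_{j:\,n_j\le\delta k}\zeta_j\le\gamma\tag{16}$$
for all $u$ over the alphabet of $V$ with at most $2\alpha k$ nonzero entries. There are $e^{O(k\Lambda)}$ such vectors. Fix one, and put $\theta=Lk\Lambda$ and $\delta=1/(10LK^4)$, where $L$ is a large constant. We bound the exponential moment of one summand.

If $n_j\le1$, then $\zeta_j=0$.

Suppose $n_j\le k/\Lambda^2$. Given the magnitudes in $v_j$, the inner product is a sum with independent random signs and variance $\sigma^2\le K^4n_j/k^2$. Thus $\theta\sigma^2=o(1)$. Comparison with a Gaussian bounds the conditional mean of $e^{\theta\zeta_j}$ by
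$$e^{-\theta\sigma^2}(1-2\theta\sigma^2)^{-1/2}=1+o(\theta n_j/k^2).$$
Since $\mathbb En_j\le2\alpha k^2/m$, this range adds $o(\theta/m)$ to the exponential moment.

Finally, suppose $\max\{2,k/\Lambda^2\}\le t\le\delta k$. On the event $n_j=t$ we have $\theta\zeta_j\le\theta K^4t^2/k^2\le\Lambda t/10$. This event has probability at most $(2e\alpha k^2/(mt))^t\le e^{-0.9\Lambda t}$. The total contribution is at most
$$2\exp\big(-0.8\Lambda\max\{2,k/\Lambda^2\}\big)\le2/m ,$$
as one checks separately for $k\le m^{1/3}$ and $k>m^{1/3}$.

Each summand therefore has exponential moment at most $1+o(\theta/m)$. The columns are independent, so Eq. 16 fails for this $u$ with probability at most $e^{-\gamma\theta+o(\theta)}$. For large $L$, a union bound proves the claim.

**Large intersections carry the overlap.** Call a column *typical* if it has $(1+o(1))\alpha rk$ nonzero entries and squared norm $(1+o(1))\alpha q^\circ$. If the tolerance tends to zero slowly enough, atypical columns have expected number and expected total squared norm $o(p)$.

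Let $P$ and $P'$ be the sums of $vv^\top$ over the typical columns of $V$ and $V'$. The hypothesis and (F3) give $\mathbb E\|P-P'\|_1\le C\gamma p+o(p)$. The remaining estimates hold with probability $1-o(1)$.

The limiting spectrum of $P$ has second moment $(1+\alpha)(q^\circ)^2$ and is supported in $[0,\ell]$, where $\ell=2q(1+\sqrt\alpha)^2$. Let $\bar P$ be $P$ with its eigenvalues capped at $\ell$. Then
$$\operatorname{tr}PP'\ge\operatorname{tr}\bar PP'\ge(1+\alpha)(q^\circ)^2p-\ell\|P-P'\|_1-o(p).$$
The left side is the sum of $\langle u,v_j\rangle^2$ over typical columns $u$ of $V'$ and $v_j$ of $V$. Squared row norms converge to $q^\circ$ in $L^2$, so the diagonal terms $\sum_{u,j,i}u_i^2V_{ij}^2$ total at most $(q^\circ)^2p+o(p)$.

For typical $u$, let $\mathcal J(u)$ index the typical columns of $V$ with $n_j>\delta k$. Let $c_{uj}$ be the squared cosine between $u$ and $v_j$. Subtract the diagonal terms, use Eq. 16, and divide by $(\alpha q^\circ)^2$. This gives
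$$\sum_u\sum_{j\in\mathcal J(u)}c_{uj}\ge m-C\|P-P'\|_1-C\gamma m-o(m).\tag{17}$$

**One column dominates.** By (F5), the supports of distinct $v_j$ meet in $o(k)$ positions. So $|\mathcal J(u)|=O(1)$. Let $\sigma_j$ be the fraction of $|u|^2$ on the support of $v_j$. Then $\sum_{j\in\mathcal J(u)}\sigma_j\le1+o(1)$ and $c_{uj}\le\sigma_j$.

At most one index has $n_j>\frac23\alpha rk$. For every other $j\in\mathcal J(u)$, the column $v_j$ has at least $(\frac13-o(1))\alpha rk$ entries outside the support of $u$, each with square at least $\tau/k$. For these indices, Cauchy–Schwarz gives $c_{uj}\le(1-c_0)\sigma_j$, where $c_0=r\tau/(7q)$ does not depend on $\gamma$.

Put $c_u=\max_{j\in\mathcal J(u)}c_{uj}$, or zero if $\mathcal J(u)$ is empty. It follows that
$$\sum_{j\in\mathcal J(u)}c_{uj}\le1-c_0(1-c_u)+o(1).$$
With Eq. 17, this gives $\sum_u(1-c_u)\le C\|P-P'\|_1+C\gamma m+o(m)$.

Match each $u$ with $c_u>0.9$ to its best column of $V$, with the better sign. The squared distance is at most $C(1-c_u)+o(1)$. The matching is injective, because distinct columns of $V'$ have inner product $o(1)$ by (F5). Pairing the remaining columns arbitrarily yields a signed permutation with
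$$\|V'\Pi-V\|_F^2\le C\|P-P'\|_1+C\gamma p+o(p).$$
The exceptional event contributes $o(p)$ in expectation, since $\|V\|_F^2/p$ and $\|V'\|_F^2/p$ are bounded in $L^2$. Undoing the quantization gives
$$\mathbb E\min_\Pi\|A'_\tau\Pi-A_\tau\|_F^2\le C\gamma p+o(p).$$
Let $\gamma\to0$. ∎
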